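# Binary Coding with Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short binary codewords make it cheap to store and compare large collections of points. A standard way to choose them is to fit the Gaussian affinity matrix $W$ by a weighted Hamming affinity $Y\Lambda Y^T$, where $Y$ holds $k$ bits per point and $\Lambda$ is diagonal. This fit is usually relaxed to an eigenproblem and rounded, and its true optimum appears not to have been studied.

We show that the optimum depends on whether a bit may carry a negative weight. With nonnegative weights the root mean square error is of order $k^{-1/2}$, even on a line. With signed weights the worst-case error on bounded data of doubling dimension $d_0$ is $\Theta(k^{-1/2-2/d_0})$. In the cube $[0,1]^d$, error $\varepsilon$ takes $\log^{d+1}(1/\varepsilon)$ bits, up to powers of $\log\log(1/\varepsilon)$, and these bits can be produced online. For arbitrary data we give a polynomial-time bicriteria $(1+\eta)$-approximation.

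## 1 Introduction

A binary coding scheme replaces each datapoint by a few bits from which similarities can be read off. Weiss, Fergus and Torralba [19] gave each bit a weight and asked that the weighted agreement of two codewords match the affinity of the two points. Ghashami and Abdullah [8] carried this objective to streams of data with bounded doubling dimension. Both works drop the binary constraint and take signs of approximate eigenvectors. Neither bounds the objective after the signs are taken.

Three questions about the objective itself therefore remain.

1. How small is its optimum with $k$ bits, and does low dimension help?
2. Nothing in the objective forces the weights to be nonnegative, although eigenvalues of $W$ always are. Is anything lost?
3. Can one compete with the optimum in polynomial time?

Schemes are called *symmetric* if queries are binarized along with the data, and *asymmetric* if queries stay real. All our constructions are symmetric. Our lower bounds for signed weights hold for asymmetric schemes too.

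## 2 Background and Notation

Logarithms are in base 2, $\log^*$ is the iterated logarithm, and $L=\log(1/\varepsilon)$. For an $n\times n$ matrix $A$, put $\mathrm{rms}(A)=\|A\|_F/n$. The nuclear norm satisfies
$$\sum_i|A_{ii}|\le\|A\|_*\le\sqrt{\mathrm{rank}(A)}\,\|A\|_F .$$
The norm $\gamma_2(A)$ is the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $A_{ij}=\langle u_i,v_j\rangle$. Running times count operations on reals, with eigendecomposition as a primitive.

A *cut* is a function $\mathbf 1[y(a)\ne y(b)]=(1-y(a)y(b))/2$, where $y$ is $\pm1$-valued. A constant plus a real combination of $k$ cuts is a weighted Hamming affinity with $k+1$ bits, one of them constant.

### 2.1 Related Works

Raginsky and Lazebnik [13] binarize the random Fourier features of Rahimi and Recht [14], obtaining a nonlinear function of the kernel. Zhang, May, Dao and Ré [21] round these features without bias. Their one-bit scheme has equal positive weights and error $O(k^{-1/2}+n^{-1/2})$, the best guarantee we know for our objective. Zhang, Kannan, Cloninger and Saab [20] reduce the quantization error by noise shaping. They use a non-diagonal decoder, and their bound keeps a sampling term of order at least $k^{-1/2}$. Taylor features [5] converge much faster in low dimension, but are real-valued.

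Cut decompositions [7] and signed cut decompositions [15] allow weights of either sign. They use unrelated left and right vectors, so they do not give each point a single codeword. Kueng and Tropp [10] recover exact decompositions with positive weights under an independence condition. Velingker et al. [17] approximate factorizations of 0/1 matrices, a different objective.

Several of our tools have clear ancestors.

- Splitting an $m$-bit product into $m^2$ one-bit products is standard [16]. Chinese remaindering is used for low-precision products in [12], with a nonlinear final reduction, and recursively in [4].
- Treating a coarse part exactly and sampling the remainder goes back to Makovoz [11].
- Our signed buckets are those of CountSketch [3].
- The triangle inequality is a known obstacle to hashing [2], and counting sums of codewords is the coin-weighing argument [6].

### 2.2 Our Result

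Negative weights change the rate of convergence. In the table, the dimension, $\sigma$ and the diameter are fixed, $d_0\ge1$, and $n$ is large.

| | nonnegative weights | signed weights |
|---|---|---|
| Worst-case error with $k$ bits, doubling dimension $d_0$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1/2-2/d_0})$ |
| Bits for error $\varepsilon$ in $[0,1]^d$ | $\Theta(\varepsilon^{-2})$ | between $\Omega\big(\frac{L^{d+1}}{\log^{d+1}L}\big)$ and $\frac{L^{d+1}}{\log^dL}2^{O(\log^*L)}$ |

The upper bounds in the last column are Theorems 5 and 6, and the lower bounds are Theorems 8–10. For doubling data, $k$ signed bits are as good in the worst case as $k$ real coordinates, up to a constant factor. In the cube, real rank $O((L/\log L)^d)$ suffices, so binarization costs a factor of about $L$.

For any dataset, Theorem 7 comes within $1+\eta$ of the best $k$-bit code, plus an additive $\varepsilon$. It uses $(k/\eta)\log^{1+o(1)}(k/\eta\varepsilon)$ bits.

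The results are asymptotic, and we report no experiments. The two bounds for the cube differ by a factor $\log L\cdot2^{O(\log^*L)}$, which we have not removed.

## 3 Setup and Algorithm

### 3.1 Model and Setup

Let $S=\{x_1,\dots,x_n\}$ lie in a Euclidean space and have diameter $\Delta$. Put $w(x,x')=\exp(-\|x-x'\|^2/\sigma)$ and $W_{ij}=w(x_i,x_j)$. Then $W$ is positive semidefinite with unit diagonal. A *$k$-bit code* is a pair $Y\in\{\pm1\}^{n\times k}$, $\Lambda\in\mathbb R^{k\times k}$ with $\Lambda$ diagonal. Its *error* is $\mathrm{rms}(W-Y\Lambda Y^T)$, and $\mathrm{OPT}_k$ is the infimum of this error.

Following [8], $S$ has *doubling dimension* $d_0$, with constant $C_0$, if for $s\le R$ each ball of radius $R$ about a point of $S$ holds at most $C_0(R/s)^{d_0}$ points at mutual distance at least $s$.

We do not use the other assumption of [8], a minimum separation of order $1/\log n$. The two together make every row sum of $W$ polylogarithmic. Since $\|W\|_F^2\ge n$, no matrix of rank $n^{1-\Omega(1)}$ then captures a constant fraction of $\|W\|_F^2$.

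### 3.2 Signed Binary Coding Algorithms

The use of a negative weight already shows on three points. For $a,b\in\{0,1,2\}$,
$$(a-b)^2=2\,\mathrm{cut}_{\{0\}}(a,b)+2\,\mathrm{cut}_{\{2\}}(a,b)-\mathrm{cut}_{\{1\}}(a,b),\tag{1}$$
where $\mathrm{cut}_T$ separates $T$ from its complement. The following tool extends (1). Only its elementary first bound is needed for doubling data.

**Lemma 1.** *On $\{0,\dots,2^m-1\}$, the function $(a-b)^2$ is a combination of $\chi(m)$ cuts, where $\chi(m)\le\frac32m^2$ and $\chi(m)\le m\,2^{O(\log^*m)}$. The weights and the bits of $a$ are computable in time polynomial in $m$.*

*Proof.* Let $\delta_i=a_i-b_i$ be the differences of the binary digits. Then
$$(a-b)^2=\sum_i4^i\delta_i^2+\sum_{i<j}2^{i+j}\big[(\delta_i+\delta_j)^2-\delta_i^2-\delta_j^2\big].$$
Each $\delta_i^2$ is a cut, and each $(\delta_i+\delta_j)^2$ is a combination of three cuts by (1). This gives the first bound.

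For the second, use instead $s=\lceil m/\log B\rceil$ digits in base $B=2^{\lceil\log m\rceil}$. Then $a-b=v\cdot\delta$, where $\delta$ is the vector of digit differences and $v_i=B^i<2^m$. By Chebyshev's estimates there are $O(m/\log m)$ primes, each $O(m)$, with product $\Pi\ge4^m$. For each such $p$, let $v_p$ be $v$ reduced modulo $p$, and let $0<c_p<p$ be the inverse of $\Pi/p$ modulo $p$. Put
$$C=\frac{vv^T}{\Pi}-\sum_p\frac{c_p}{p}\,v_pv_p^T .$$
Every entry of $\Pi C$ is divisible by each of the primes, so $C$ is an integer matrix. Its entries are at most $1+\sum_pp^2=O(m^3)$ in absolute value. With $C_i$ its $i$-th row,
$$(v\cdot\delta)^2=\sum_p\frac{\Pi c_p}{p}(v_p\cdot\delta)^2+\frac\Pi4\sum_i\Big[\big((e_i+C_i)\cdot\delta\big)^2-\big((e_i-C_i)\cdot\delta\big)^2\Big].$$

The right side has $O(m/\log m)$ terms. Each is a multiple of $(f(a)-f(b))^2$ for an integer-valued $f$ with $|f|=O(m^5)$. For large $m$ we recurse on these terms with $m'=\lceil6\log m\rceil$, and get $\chi(m)/m\le O(1)\cdot\chi(m')/m'$. After $O(\log^*m)$ levels the argument is below a constant, and we use the first construction. ∎

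**Corollary 2.** *Let $M_{ij}=t-\frac12\sum_{l=1}^rs_l(f_l(i)-f_l(j))^2$, where $s_l=\pm1$, $|f_l|\le R$ and $R\ge1$. For $0<\varepsilon<1$, some code with $1+r\chi(m)$ bits, $m=\lceil\log(4rR^2/\varepsilon)\rceil$, is within $\varepsilon$ of $M$ in every entry. The codeword of $i$ depends only on $f_1(i),\dots,f_r(i)$.*

*Proof.* Round each $f_l$ down to the $2^m$-point grid that starts at $-R$ and has step $\zeta=2R2^{-m}$. A difference changes by at most $\zeta$, and its square by at most $4R\zeta$. The total change is at most $2rR\zeta\le\varepsilon$. Now apply Lemma 1 to each feature. ∎

We give three algorithms, one for each kind of data.

**Algorithm 1: Multiscale coding.** The input is a set of doubling dimension $d_0$ and an integer $J\ge1$. Put $\alpha=1/d_0$ and
$$R_j=\sqrt{2/\sigma}\;C_0^\alpha\Delta\,2^{-\alpha j},\qquad\nu_j=2^{-(2\alpha+1)(J-j)}.$$

1. Write $W_{ii'}=\langle\phi_i,\phi_{i'}\rangle$ and put $z_i=\phi_i-\phi_1$.
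2. Order $S$ by farthest-first traversal from $x_1$. Let $V_j$ be the span of the vectors $z_i$ of the first $2^j$ points, or of all points if $2^j>n$.
3. For $0\le j<J$, let $f_j(i)$ be the projection of $z_i$ on $V_{j+1}\cap V_j^\perp$. Identify this space with a subspace of $\mathbb R^{2^j}$ and apply a uniformly random orthogonal map. Let $f_J(i)$ be the projection of $z_i$ on $V_J^\perp$.
4. For $j<J$, form $g_j(i)$ from $f_j(i)$. Set to zero the coordinates whose absolute value exceeds $\tau_j=9\cdot2^{J-j}\nu_j^{-1}R_j2^{-j/2}$. Round the others toward zero, to multiples of $\zeta_j=\nu_jR_j2^{-j/2}$. Let $g_i=(g_0(i),\dots,g_{J-1}(i))$.
5. Encode $1-\frac12\|g_i-g_{i'}\|^2$ exactly by Lemma 1. Let $E$ be $W$ minus this matrix.
6. Call $i$ *good* if $2^j\|f_j(i)\|_4^4\le81\cdot4^{J-j}R_j^4$ for all $j<J$. Obtain $E'$ from $E$ by zeroing the rows and columns of the other points. Append the code for $E'$ from Lemma 3 below, with $q=2^J$.

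**Algorithm 2: Online coding.** Let $D$ be the least positive integer with $(2d/\sigma)^D/D!\le\varepsilon/2$. When $x\in[0,1]^d$ arrives, compute
$$\phi_\beta(x)=e^{-\|x\|^2/\sigma}\prod_{t=1}^d\frac{(\sqrt{2/\sigma}\,x_t)^{\beta_t}}{\sqrt{\beta_t!}}$$
for all multi-indices with $|\beta|<D$. Output the codeword of Corollary 2 for these features, with $t=R=s_l=1$ and accuracy $\varepsilon/2$.

**Algorithm 3: Spectral coding.** The input is $W$, an integer $k\le n$, and $\eta,\varepsilon\in(0,1)$. Put $q=\lceil8k/\eta\rceil$.

1. Compute $W=\sum_j\omega_ju_ju_j^T$ with $\omega_1\ge\dots\ge\omega_n$.
2. For $0\le b\le k$, let $I_b$ consist of the first $b$ and the last $k-b$ indices. For real $t$ define
$$W^t=W-(1-t)I,\qquad Z=\sum_{j\in I_b}(\omega_j-1+t)u_ju_j^T,\qquad h_i=t-Z_{ii}.$$
3. Over all $b$ and $|t|\le2\sqrt k$, minimize
$$\Phi(b,t)=n(1-t)^2+\|W^t-Z\|_F^2+\|h\|_1^2/q .$$
For fixed $b$ this is convex and piecewise quadratic in $t$, with at most $n$ breakpoints.
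4. Take as features the $k$ vectors $\sqrt{|\omega_j-1+t|}\,u_j$, $j\in I_b$, each carrying the sign of $\omega_j-1+t$.
5. Add $q$ features of sign $+1$ and $q$ of sign $-1$, initially zero. Independently for each $i$, pick a random one of those with the sign of $h_i$, and set its $i$-th entry to $\pm\sqrt{|h_i|}$ with a random sign.
6. Encode all the features by Corollary 2, with constant $t$ and accuracy $\varepsilon$.

## 4 Error Analysis

We use two published results.

**Krivine's rounding** [9, 1]. Given vectors $u_i,v_j$ of norm at most 1, one can sample sign vectors $a,b$ in polynomial time with $\mathbb E[a_ib_j]=\kappa\langle u_i,v_j\rangle$. Here $\kappa=\frac2\pi\ln(1+\sqrt2)>\frac12$.

**Concentration on the sphere** [18, Theorem 5.1.4]. If $z$ is uniform on the unit sphere of $\mathbb R^r$ and $F$ is 1-Lipschitz, then $\Pr[F(z)>\mathbb EF+t]\le2e^{-crt^2}$, for an absolute $c>0$.

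The first lemma encodes any remainder of small factorization norm.

**Lemma 3.** *Let $E$ be symmetric with zero diagonal and $\gamma_2(E)\le\gamma$. For every $q$ there is a random combination $\hat E$ of $2q$ cuts with $\mathbb E\,\mathrm{rms}(E-\hat E)\le4\gamma/\sqrt q$.*

*Proof.* Sample $a,b$ with $\mathbb E[a_ib_j]=\kappa E_{ij}/\gamma$. The vectors $(a+b)/2$ and $(a-b)/2$ have entries in $\{0,\pm1\}$. Replace their zeros by independent random signs, obtaining $y$ and $y'$. For $i\ne j$,
$$\mathbb E[y_iy_j-y'_iy'_j]=\tfrac12\mathbb E[a_ib_j+b_ia_j]=\kappa E_{ij}/\gamma .$$
For $i=j$ both sides vanish. So $(\gamma/\kappa)(yy^T-y'y'^T)$ is an unbiased estimate of $E$. It is a combination of two cuts, and its entries are at most $4\gamma$ in absolute value. Average $q$ independent copies. ∎

The next lemma shows that Algorithm 1 leaves such a remainder.

**Lemma 4.** *In Algorithm 1, $\gamma_2(E')\le8R_J^2$ and $|E_{ii'}|\le2R_0^2$. Each point fails to be good with probability at most $2J\exp(-c2^{J/4})$.*

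*Proof.* We have $W_{ii'}=1-\frac12\|z_i-z_{i'}\|^2$, and hence $\|z_i-z_{i'}\|^2\le2\|x_i-x_{i'}\|^2/\sigma$. Suppose the first $2^j$ points of the traversal have covering radius $s>0$. Then the first $2^j+1$ points are $s$-separated, so $s\le C_0^\alpha\Delta2^{-\alpha j}$. Thus $z_i$ is within $R_j$ of $V_j$, and
$$\|g_j(i)\|\le\|f_j(i)\|\le R_j\quad(j<J),\qquad\|f_J(i)\|\le R_J .$$
Since $V_0=\{0\}$, also $\|g_i\|\le\|z_i\|\le R_0$. The bound on $|E_{ii'}|$ follows from $E_{ii'}=\frac12\|g_i-g_{i'}\|^2-\frac12\|z_i-z_{i'}\|^2$.

Let $i$ be good. The discarded coordinates of $f_j(i)$ have squared norm at most $\|f_j(i)\|_4^4/\tau_j^2\le\nu_j^2R_j^2$. Rounding adds at most $2^j\zeta_j^2=\nu_j^2R_j^2$. Therefore $\|f_j(i)-g_j(i)\|\le\sqrt2\,\nu_jR_j$.

On good points define $H_{ii'}=\langle z_i,z_{i'}\rangle-\langle g_i,g_{i'}\rangle$. By orthogonality of the levels,
$$H_{ii'}=\langle f_J(i),f_J(i')\rangle+\sum_{j<J}\Big[\langle f_j(i)-g_j(i),f_j(i')\rangle+\langle g_j(i),f_j(i')-g_j(i')\rangle\Big].$$
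As $\nu_jR_j^2=2^{-(J-j)}R_J^2$, we get $\gamma_2(H)\le(1+2\sqrt2)R_J^2\le4R_J^2$. On good points $E_{ii'}=H_{ii'}-\frac12H_{ii}-\frac12H_{i'i'}$, and $|H_{ii}|\le\gamma_2(H)$. So $\gamma_2(E')\le2\gamma_2(H)\le8R_J^2$.

For $j\le J/2$ the condition in step 6 always holds, because $\|f_j(i)\|_4\le R_j$. For $j>J/2$, put $r=2^j$. A uniform unit vector $z\in\mathbb R^r$ has $\mathbb E\|z\|_4\le(3/r)^{1/4}$. By concentration, $\|z\|_4\le3r^{-1/4}$ except with probability $2e^{-c\sqrt r}$, and this implies the condition. A union bound over $j$ finishes the proof. ∎

**Theorem 5.** *Let $S$ have doubling dimension $d_0$ with constant $C_0$. For every $k\ge1$ one can compute, in time polynomial in $n$ and $k$, a code of at most $k$ bits with expected error*
$$O\Big(\frac{\Delta^2}{\sigma}\,k^{-1/2-2/d_0}\Big).$$
*The implied constant depends only on $d_0$ and $C_0$.*

*Proof.* A coordinate of $g_j$ takes at most $2\tau_j/\zeta_j+1=2^{O(J-j)}$ equally spaced values. By the first bound of Lemma 1, step 5 uses $\sum_{j<J}2^j\,O((J-j)^2)=O(2^J)$ bits. Step 6 adds $2^{J+1}$ bits.

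By Lemmas 3 and 4, the expected error is at most
$$32R_J^2\,2^{-J/2}+\mathbb E\,\mathrm{rms}(E-E')\le32R_J^2\,2^{-J/2}+4R_0^2\sqrt{J\exp(-c2^{J/4})}.$$
This is $O(R_0^2\,2^{-J(1/2+2\alpha)})$. Take $J$ as large as $k$ allows. If $k$ is too small for $J=1$, use the all-ones matrix, whose error is at most $\Delta^2/\sigma$. ∎

On a cube the kernel is analytic, and far fewer bits suffice.

**Theorem 6.** *Fix $d$ and $\sigma$, and let $\varepsilon$ be small. Algorithm 2 is deterministic, keeps no information about earlier points, and outputs*
$$k\le\frac{L^{d+1}}{\log^dL}\,2^{O(\log^*L)}$$
*bits per point. For all $x,x'\in[0,1]^d$, the weighted Hamming affinity of their codewords is within $\varepsilon$ of $w(x,x')$.*

*Proof.* Expanding $e^{2x\cdot x'/\sigma}$ gives $w(x,x')=\sum_\beta\phi_\beta(x)\phi_\beta(x')$. In particular $\sum_\beta\phi_\beta(x)^2=1$, so $0\le\phi_\beta\le1$ and
$$w(x,x')=1-\tfrac12\sum_\beta(\phi_\beta(x)-\phi_\beta(x'))^2 .$$
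With $\mu=2\|x\|^2/\sigma\le2d/\sigma$,
$$\sum_{|\beta|\ge D}\phi_\beta(x)^2=e^{-\mu}\sum_{l\ge D}\frac{\mu^l}{l!}\le\frac{\mu^D}{D!}\le\frac\varepsilon2 .$$
The features are nonnegative, so dropping those with $|\beta|\ge D$ changes $w$ by at most $\varepsilon/2$. At most $D^d$ features remain, and $D=O(L/\log L)$. Apply Corollary 2, where $m=O(L)$. ∎

Finally, we make no assumption on the data.

**Theorem 7.** *For any positive semidefinite $W$ with unit diagonal, Algorithm 3 runs in time polynomial in $n$, $1/\eta$ and $L$. Its code has expected error at most $\sqrt{1+\eta}\;\mathrm{OPT}_k+\varepsilon$ and length*
$$\frac k\eta\,m\,2^{O(\log^*m)},\qquad m=O\Big(\log\frac{2k}{\eta\varepsilon}\Big).$$

*Proof.* We first show that $\min\Phi\le(1+\eta)n^2\mathrm{OPT}_k^2$. Let $M=Y\Lambda Y^T$ come from any $k$-bit code. We may assume $\|W-M\|_F\le n$, since $\Lambda=0$ achieves this. All diagonal entries of $M$ equal $t=\mathrm{Tr}\,\Lambda$. From $n|t|\le\sqrt k\|M\|_F$ we get $|t|\le2\sqrt k$.

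Put $e=\|W^t-M\|_F$. As $W^t-M$ has zero diagonal,
$$\|W-M\|_F^2=n(1-t)^2+e^2 .$$
The $k$ eigenvalues of $W^t$ of largest magnitude lie at the two ends of its spectrum. So for some $b$, the matrix $Z$ is a best rank-$k$ approximation of $W^t$, and $\|W^t-Z\|_F\le e$. The vector $h$ is the diagonal of $M-Z$, which has rank at most $2k$ and Frobenius norm at most $2e$. Hence $\|h\|_1^2\le8ke^2\le\eta qe^2$, and $\Phi(b,t)\le(1+\eta)\|W-M\|_F^2$.

Now let $(b,t)$ be the minimizer. The features define $\sum_ls_lf_lf_l^T=Z+N$, where $N$ comes from step 5. We have $N_{ii}=h_i$, and for $i\ne j$,
$$\mathbb EN_{ij}=0,\qquad\mathbb EN_{ij}^2\le|h_i||h_j|/q .$$
Thus $Z+N$ has constant diagonal $t$, and $\mathbb E\|W-Z-N\|_F^2\le\Phi(b,t)$. Because the diagonal is constant,
$$(Z+N)_{ij}=t-\tfrac12\sum_ls_l(f_l(i)-f_l(j))^2 .$$

It remains to bound the features. For each $i$,
$$\sum_j|\omega_j-1+t|\,u_j(i)^2\le1+|1-t|,\qquad|h_i|\le|t|+1+|1-t|\le6\sqrt k .$$
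So Corollary 2 applies with $R^2=6\sqrt k$ and $r=k+2q$. ∎

Informally, the proof uses only two properties of $Y\Lambda Y^T$: low rank and constant diagonal. Corollary 2 says that, once weights may be negative, these are the only obstacles, up to a nearly logarithmic factor in length.

## 5 Lower Bounds

Let $G_N=\{0,\frac1N,\dots,\frac{N-1}N\}^d$. For this grid, implied constants depend on $d$ and $\sigma$. We begin with nonnegative weights, for which the bound of [21] is optimal.

**Theorem 8.** *For $S=G_N$ with $N$ large enough, every $k$-bit code with $\Lambda\ge0$ has error $\Omega(1/\sqrt{\min(k,n)})$.*

*Proof.* Let $M=Y\Lambda Y^T$, let $T=\mathrm{Tr}\,\Lambda$, and let $e$ be the error. Any three signs satisfy $yy'+y'y''-yy''\le1$. Since $\Lambda\ge0$,
$$M_{xx'}+M_{x'x''}-M_{xx''}\le T .$$

Put $h_0=\min(1/8,\sqrt\sigma/2)$ and choose a multiple $h$ of $1/N$ in $[h_0/2,h_0]$. Then $u=e^{-h^2/\sigma}$ is at least $e^{-1/4}$ and is bounded away from 1. So
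$$2u-u^4-1=(1-u)(u^3+u^2+u-1)\ge3c_0$$
for a constant $c_0>0$. Let $Q=G_N\cap[0,\delta)^d$, where $\delta$ is a small constant. By continuity, all $x\in Q$, $x'\in Q+he_1$ and $x''\in Q+2he_1$ satisfy
$$W_{xx'}+W_{x'x''}-W_{xx''}\ge1+2c_0 .$$

Average both inequalities over these triples. As $|Q|\ge\delta^dn$, Cauchy–Schwarz gives $T\ge1+2c_0-3\delta^{-d}e$. Hence either $e\ge c_0\delta^d/3$, and we are done, or $T\ge1+c_0$.

In the second case $M-W$ has trace at least $c_0n$. It has at most $\min(k,n)$ positive eigenvalues, because $W$ is positive semidefinite. Therefore $\|M-W\|_F\ge c_0n/\sqrt{\min(k,n)}$. ∎

Next, Theorem 5 cannot be improved even by real-valued codes.

**Theorem 9.** *For every $d_0>0$ and every $n=2^H\ge4k$, there is an $n$-point set of diameter $\sqrt\sigma$ and doubling dimension $d_0$, with $C_0=2$, such that every matrix $M$ of rank at most $k$ has*
$$\mathrm{rms}(W-M)=\Omega_{d_0}(k^{-1/2-2/d_0}).$$

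*Proof.* Take the leaves of a binary tree of depth $H$. Put two leaves whose common prefix has length $j<H$ at distance $\sqrt\sigma\,2^{-j/d_0}$. To realize this in Euclidean space, give the tree edges mutually orthogonal vectors, with lengths depending on depth, and sum along paths from the root.

A ball of radius $R$ is a subtree at a depth $j$ with $2^{-j}\le(R/\sqrt\sigma)^{d_0}$, or a single leaf. Leaves at distance at least $s$ differ within their first $d_0\log(\sqrt\sigma/s)+1$ digits. So the ball holds at most $2(R/s)^{d_0}$ such leaves.

Let $B_j$ be the 0/1 matrix recording agreement on the first $j$ digits. Let $a_j=\exp(-4^{-j/d_0})$ for $j<H$, and $a_H=1$. Then
$$W=a_0B_0+\sum_{j=1}^H(a_j-a_{j-1})B_j,$$
and every term is positive semidefinite. Choose $j$ with $2k\le2^j<4k$. The matrix $B_j$ has $2^j$ eigenvalues equal to $n2^{-j}$, and $a_j-a_{j-1}=\Omega(k^{-2/d_0})$. So $W$ has at least $2k$ eigenvalues of size $\Omega(nk^{-1-2/d_0})$. The Eckart–Young theorem gives the claim. ∎

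On the cube, rank alone gives only the exponent $d$. The last theorem uses the binary constraint to raise it to $d+1$.

**Theorem 10.** *Let $\varepsilon$ be small enough, let $N\ge1/\varepsilon$ be a power of two, and let $S=G_N$. If $Y\in\{\pm1\}^{n\times k}$ and $A\in\mathbb R^{k\times n}$ satisfy $\mathrm{rms}(W-YA)\le\varepsilon$, then*
$$k=\Omega\big(L^{d+1}/\log^{d+1}L\big).$$

*Proof.* We show that the sum of $m$ codewords reveals $\Omega(L)$ bits about each of the $m$ points. Let $D$ be the largest power of two not exceeding $c_1L/\log L$, where $c_1$ is a small constant. Put $m=D^d$, and let $\delta$ be the power of two in $[\sqrt\varepsilon,2\sqrt\varepsilon)$.

*Choosing rows and columns.* For $\theta\in\delta\mathbb Z^d\cap[0,1/D)^d$, call the $m$ points $z\in\theta+\frac1D\{0,\dots,D-1\}^d$ *nodes*, and put $Q_z=S\cap(z+[0,\delta)^d)$. For $q_0\in S\cap[0,\frac1{2D})^d$, call the points $q_j=q_0+\frac j{2D}$, $j\in\{0,\dots,2D-1\}^d$, *queries*.

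As $\theta$ varies, the sets $\bigcup_zQ_z$ partition $S$ into equal parts. So do the query sets as $q_0$ varies. We can therefore fix $\theta$ and $q_0$ so that $W-YA$ has mean square at most $\varepsilon^2$ on these rows and columns.

Draw $x_z\in Q_z$ uniformly and independently. By Markov's inequality, with probability at least $1/2$,
$$\sum_{z,j}\big|(W-YA)_{x_z,q_j}\big|\le2^{d+1}m^2\varepsilon.\tag{2}$$

*Isolating one point.* Put $u_t(x)=e^{x_t/(\sigma D)}$ and $a(x)=e^{(2x\cdot q_0-\|x\|^2)/\sigma}$. Then
$$w(x,q_j)=e^{-\|q_j\|^2/\sigma}\,a(x)\prod_tu_t(x)^{j_t}.$$
On the nodes, $u_t$ takes $D$ values in $[1,e^{1/\sigma}]$, spaced at least $1/(\sigma D^2)$ apart. Let $\ell_{z,t}$ be the polynomial of degree $D-1$ that equals 1 at $u_t(z)$ and 0 at the other values. Define
$$F_z(x)=a(x)\,\big(u_1(x)-u_1(z)\big)\prod_t\ell_{z,t}(u_t(x))^2 .$$
The factor multiplying $a(x)$ has degree at most $2D-1$ in each $u_t$. Hence $F_z=\sum_jb_{z,j}\,w(\cdot,q_j)$. The product formula for $\ell_{z,t}$ gives $\sum_j|b_{z,j}|\le K$ with $K=D^{O(D)}$. In particular, the second derivatives of $F_z$ are $O(K)$.

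The function $F_z$ vanishes at every node. Its gradient vanishes at every node other than $z$. At $z$ the gradient is $s_ze_1$, where $s_z=a(z)u_1(z)/(\sigma D)=\Omega(1/D)$. Since $\delta^2=O(\varepsilon)$, Taylor's theorem gives
$$\sum_{z'}F_z(x_{z'})=s_z\,(x_z-z)_1+O(mK\varepsilon).$$
Let $\bar y=\sum_{z'}Y_{x_{z'},:}$. When (2) holds, we also have
$$\sum_{z'}F_z(x_{z'})=\sum_jb_{z,j}\;\bar y\,A_{:,q_j}+O(m^2K\varepsilon).$$
So, under (2), the first coordinate of each $x_z$ lies in an interval of length $O(Dm^2K\varepsilon)$ determined by $\bar y$ and $z$. For small enough $c_1$, this length is at most $\varepsilon^{3/4}$.

*Counting.* The first coordinate of $x_z$ is uniform on $N\delta\ge N\varepsilon^{1/2}$ values. A fixed interval of length $\varepsilon^{3/4}$ contains at most $2N\varepsilon^{3/4}$ of them. The points are independent, and $\bar y$ takes at most $(m+1)^k$ values. A union bound over these values gives
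$$\tfrac12\le(m+1)^k\,(2\varepsilon^{1/4})^m .$$
Hence $k\ge\big(m(L/4-1)-1\big)/\log(m+1)$. Since $m=\Theta((L/\log L)^d)$, this is the stated bound. ∎

Taking $A=\Lambda Y^T$ covers the codes of Section 3.1. The theorem also covers real-valued queries and non-diagonal weight matrices. Linearity in the stored bits is essential, since an unrestricted decoder could simply read an $O(dL)$-bit description of each point.
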